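\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\beta^{\circ}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Two-Sided Oracle Inequalities for the Elastic Net\\ with Convex Loss Functions and Non-Linear Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the elastic net for a convex Lipschitz loss and an unknown, possibly non-linear, target. Caner and Kock bounded its excess risk from above by a multiple of an oracle value. We prove a finite sample inequality which bounds it from both sides, with leading constants arbitrarily close to one. The two bounds are the excess risks of the noiseless elastic net at a slightly smaller and a slightly larger penalty. The loss need not be smooth, no approximation of the target in the sup-norm is required, and a small ridge penalty can take the place of the restricted eigenvalue condition. The inequality of Caner and Kock follows as a special case. We deduce three conditions under which the noiseless problem determines the excess risk to first order, and show that none of them can be dropped. Quantile and logistic regression are given as examples. For robust series estimators we obtain the excess risk in closed form.
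\end{abstract}

\section{Introduction}
Models with many covariates arise in economics both because large data sets record many variables and because an unknown function is often approximated by many basis functions. The Lasso of \cite{tib96} and the elastic net of \cite{zh05} are standard estimators for such models. Their performance is usually described by an oracle inequality, as in \cite{brt09} for least squares and \cite{bc11} for quantile regression. For general convex losses and non-linear targets the Lasso was treated by \cite{vdg08} and \cite{bvdg11}. \cite{ck13} extended this theory to the elastic net. Their main theorem states that, with high probability,
\begin{equation}\label{CK}
\Xi(\hat f)+\lambda_1\|\hat\beta-\beta^*\|_1+\lambda_2\|\hat\beta_{S^*}-\beta^*_{S^*}\|_2^2
\le 4\Delta^*:=6\,\Xi(f_{\beta^*})+4H\Big(\frac{4\lambda_1\sqrt{s^*}+4\lambda_2\|\beta^*\|_2}{\phi_*}\Big).
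\end{equation}
Here $\Xi$ is the excess risk, $\beta^*$ is an oracle with support $S^*$ of size $s^*$, $\phi_*$ is a restricted eigenvalue and $H$ is the conjugate of a margin function. The theorem also assumes that a whole $\ell_1$-ball around the oracle is close to the target in the sup-norm. With $n$ observations and $p$ basis functions, this is verified in their examples when $n$ is at least of the order $(s^*)^2\log p$.

Upper bounds of this type have since been refined in several ways. \cite{vdg16} obtains the constant one in front of the approximation error under a two-point margin condition. \cite{acl19} and \cite{cll20} treat Lipschitz losses with general regularizers under global and local Bernstein conditions. \cite{blt18} and \cite{ded19} replace $\log p$ by $\log(p/s^*)$. In these results the estimation term is bounded from above only, and up to a constant factor. They do not tell us what the excess risk is at a given distribution.

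Less is known about bounds from both sides. The closest result is that of \cite{vdg18}, who shows that the prediction error of the Lasso is asymptotically that of its noiseless counterpart. She considers least squares with Gaussian covariates, Gaussian errors and a sparse linear target. Her conditions are a largest eigenvalue of order $o(\log p)$ and a compatibility condition on all small sets. \cite{ls26} give matching bounds, up to constants, for any signal and a wide range of penalties in the Gaussian linear model with diagonal covariance. \cite{bk19} derive first order expansions for the quadratic and logistic losses with sub-Gaussian covariates. Earlier, \cite{kol09} compared a penalized estimator with its population version for an entropy penalty on the simplex, using a smooth, strongly convex loss and a bounded target. To our knowledge no such comparison is available in the setting of (\ref{CK}). There the loss may be non-smooth, curvature is assumed only at the target, and the basis functions are merely bounded.

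This paper supplies one. Specifically, we
\begin{enumerate}
\item prove a finite sample inequality $\Xi_{1-\eps}-\Delta\le\Xi(\hat f)\le\Xi_{1+\eps}+\Delta$, where $\Xi_a$ is the excess risk of the noiseless elastic net with its penalty multiplied by $a$. It uses neither the sup-norm assumption nor the restricted eigenvalue assumption behind (\ref{CK}).
\item recover (\ref{CK}) as a special case.
\item give conditions under which $\Delta=o(\Xi_{1+\eps})$. Then the approximation error and the estimation error both carry the constant one. The conditions allow a singular Gram matrix, and allow any $\lambda_1$ exceeding the universal threshold by a fixed factor larger than one.
\item show by examples that none of the three main conditions can be dropped.
\item compute the excess risk of robust series estimators to first order. For a sparse target with typical signs the formula holds as soon as $s^*\log p=o(n)$, for any uniformly bounded orthonormal system.
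\end{enumerate}

Several ideas in the proofs are borrowed. Projecting the noise on a low-dimensional subspace comes from \cite{kol09} and \cite{dhl17}. Counting the nearly active coordinates by the largest eigenvalue comes from \cite{vdg18}, and localizing by convexity from \cite{vdg08}. Bounding the non-negative part of the loss from below only is in the spirit of \cite{men18}. The main new step is Lemma \ref{decomp}. It represents the empirical score by a function which is small in $L_2$ and in $L_\infty$ at the same time, up to terms absorbed by the two penalties. This moves the sup-norm requirement from the estimator to the noise. One step of its proof resembles the truncation scheme of \cite{lv10}.

We have not tried to optimize numerical constants. We also do not cover the quadratic loss with unbounded data, so our results complement the Gaussian results cited above and do not contain them.

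Section \ref{setup} introduces the setting. Section \ref{main} contains the two-sided inequality and its consequences, and Section \ref{nec} examines the conditions. Section \ref{ex} gives examples. All proofs are in the appendix.

\section{Setup and notation}\label{setup}
Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i=1,\dots,n$, be independent, but not necessarily identically distributed. We write $P_n$ for the empirical measure and $P$ for the average of the laws of the $Z_i$. For a function $f$, $\|f\|$ is the $L_2(P)$-norm and $\|f\|_\infty$ the sup-norm. For a vector $v$, $\|v\|_1$, $\|v\|_2$ and $\|v\|_\infty$ are the usual norms and $v_T$ is the restriction to $T\subseteq\{1,\dots,p\}$.

Given basis functions $\psi=(\psi_1,\dots,\psi_p)'$ on $\mathcal X$, put $f_\beta=\beta'\psi$. The parameter ranges over a non-empty closed convex set $\Phi\subseteq\R^p$. The Gram matrix is $\Sigma=P\psi\psi'$, with extreme eigenvalues $\Lambda_{\min}\ge0$ and $\Lambda_{\max}$. The loss is $\rho_f(z)=\gamma(f(x),z)$ for $z=(x,y)$. We assume $P|\rho_0|<\infty$, which can always be arranged by subtracting $\gamma(0,z)$. The target $f^0$ minimizes $P\rho_f$ over a class $\mathbf F\subseteq L_1(P)$ that contains $\{f_\beta:\beta\in\Phi\}$. The excess risk is $\Xi(f)=P\rho_f-P\rho_{f^0}$.

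\subsection{The elastic net and its noiseless version}
For $\lambda_1>0$ and $\lambda_2\ge0$ let $\pen(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$. The elastic net is $\hat f=f_{\hat\beta}$, where $\hat\beta$ is any minimizer of $P_n\rho_{f_\beta}+\pen(\beta)$ over $\Phi$. Our oracle solves the same problem with knowledge of $P$. For $a>0$ fix
\[
\beta(a)\in\argmin_{\beta\in\Phi}\big\{\Xi(f_\beta)+a\pen(\beta)\big\},\qquad \Xi_a=\Xi(f_{\beta(a)}).
\]
The minimum is attained because $\Xi\ge0$ and the penalty is coercive. The number $\Xi_a$ is deterministic and non-decreasing in $a$. It accounts for both the approximation error and the cost of shrinkage. Put
\[
\bo=\beta(1),\qquad Q(\beta)=\Xi(f_\beta)+\pen(\beta),\qquad \cE(\beta)=Q(\beta)-Q(\bo).
\]

\subsection{Assumptions}
\noindent\textbf{Assumption 1.} \textit{For every $z$, the function $\gamma(\cdot,z)$ is convex and $D$-Lipschitz. For some $K\ge1$ and all $j$, $\|\psi_j\|\le1$ and $\|\psi_j\|_\infty\le K$.}\footnote{It suffices that $\gamma(\cdot,z)$ be $D$-Lipschitz on the interval $\{f_\beta(x):\beta\in\Phi\}$. In the proofs one then uses a convex $D$-Lipschitz extension to $\R$, which changes nothing on $\Phi$.}

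\medskip
\noindent\textbf{Assumption 2.} \textit{There are a function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ and a number $b\ge0$ such that, for every $\beta\in\Phi$, one can write $f_\beta-f^0=v_1+v_2$ with $v_1\in L_2(P)$ and}
\[
\Xi(f_\beta)\ge G(\|v_1\|)+b\,P|v_2|.
\]

Assumption 1 collects the conditions under which \cite{ck13} bound the probability of (\ref{CK}). (They also allow a non-random additive term in the loss, which is zero in all their examples.) Assumption 2 is a margin condition which asks only for linear growth far from the target. Section \ref{ex} shows that it follows from curvature of the conditional risk near $f^0$, however far the functions $f_\beta$ are from $f^0$. It always holds with $G=0$ and $b=0$. We write $H(v)=\sup_{u\ge0}\{uv-G(u)\}$, so that $H$ is non-decreasing and $H(0)=0$.

Subdifferentiation and integration can be interchanged for finite convex integrands \citep{rw82}. Hence the optimality of $\bo$ gives a measurable $\xi(z)\in\partial\gamma(f_{\bo}(x),z)$ and a vector $\zeta\in\partial\|\bo\|_1$ such that $(P\xi\psi+\lambda_1\zeta+2\lambda_2\bo)'(\beta-\bo)\ge0$ for all $\beta\in\Phi$. Writing $h=\beta-\bo$, define
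\[
B_\beta=\rho_{f_\beta}-\rho_{f_{\bo}}-\xi f_h,\qquad J(\beta)=P\xi f_h+\pen(\beta)-\pen(\bo).
\]
Then $B_\beta\ge0$ and $\cE(\beta)=PB_\beta+J(\beta)$. Since $\zeta'\bo=\|\bo\|_1$, we have for $\beta\in\Phi$
\begin{equation}\label{Jlow}
J(\beta)\ge\lambda_1\big(\|\beta\|_1-\zeta'\beta\big)+\lambda_2\|h\|_2^2\ge\lambda_1\sum_{j=1}^p(1-|\zeta_j|)|\beta_j|+\lambda_2\|h\|_2^2 .
\end{equation}

We next measure the size of the noise. Fix a set $T\subseteq\{1,\dots,p\}$ for which $A=\Sigma_{TT}+\lambda_2I$ is invertible. This is automatic if $\lambda_2>0$. The set $T$ is used only in the analysis. As in ridge regression \citep{hkz14}, define the effective dimension and the leverage by
\[
d=\tr(A^{-1}\Sigma_{TT})\le|T|,\qquad \kappa=\max\Big\{K^2,\ \sup_{x}\psi_T(x)'A^{-1}\psi_T(x)\Big\}.
\]
For $t\ge1$ let $t_1=t+\log(2p)$, $t_2=t+\log(8\kappa n^2)$ and
\begin{gather*}
\lambda_0=D\Big(\sqrt{\frac{2t_1}{n}}+\frac{3\sqrt\kappa\,t_1}{n}\Big),\qquad
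m=D\Big(\sqrt{\frac{2\kappa t_2}{n}}+\frac{2\kappa t_2}{n}\Big),\\
r=D\Big(2\sqrt{\frac dn}+\sqrt{\frac{2t}{n}}+\frac{9\sqrt\kappa\,t}{n}\Big).
\end{gather*}
If $T=\emptyset$ we set $\kappa=K^2$ and $r=m=0$. Let $\cW(t)$ be the set of vectors
\begin{equation}\label{Wset}
Pu\psi+\lambda_2w+\nu\quad\text{with}\quad \|u\|\le r,\quad\|u\|_\infty\le m,\quad\sqrt{\lambda_2}\|w\|_2\le r,\quad\nu_T=0,\quad\|\nu\|_\infty\le\lambda_0,
\end{equation}
where $u$ is a function on $\mathcal X$ and $w,\nu\in\R^p$.

Finally, fix $\eps\in(0,1/2]$ and $\delta\in(0,1]$, and put $C_\eps=512/\eps^2$. The price of leaving coordinates out of $T$ is
\[
\omega=\sup_{\beta\in\Phi}\Big\{\lambda_0\|(\beta-\bo)_{T^c}\|_1-(1-\eps)J(\beta)-\frac{\eps}{256}\cE(\beta)\Big\}\ge0 .
\]
It is zero for our main choice of $T$; see remark 1 below. Let $\Delta$ be any positive number with
\begin{equation}\label{Delta}
\Delta\ge\delta\,\Xi_{1+\eps}+\delta H\Big(\frac{C_\eps r}{\delta}\Big)+C_\eps\Big(\frac{r^2}{\eps}+\omega\Big).
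\end{equation}
Set $M=\eps\Delta/2$, $N(\beta)=PB_\beta+32J(\beta)$ and $\cN=\{\beta\in\Phi:N(\beta)\le M\}$. The set $\cN$ is compact since $N\ge\cE$. With
\[
Z_M=\sup_{\beta\in\cN}(P-P_n)B_\beta,\qquad \sigma=\sup_{\beta\in\cN}\ \sup_{v\in\cW(t)}v'(\beta-\bo),
\]
we shall work on the event
\[
\tau=\big\{(P_n-P)\xi\psi\in\cW(t)\big\}\cap\big\{Z_M\le8\sigma\big\}.
\]

\section{A Two-Sided Oracle Inequality}\label{main}
We first give a deterministic statement on $\tau$ and then bound the probability of $\tau$.

\begin{thm}\label{thm1}
Let Assumptions 1 and 2 hold and suppose that $C_\eps m\le\delta b$. Then, on $\tau$,
\begin{equation}\label{two}
\Xi_{1-\eps}-\Delta\le\Xi(\hat f)\le\Xi_{1+\eps}+\Delta .
\end{equation}
Moreover,
\begin{equation}\label{gap}
\cE(\hat\beta)\le\frac{\eps\Delta}{2}\qquad\text{and}\qquad
\lambda_1\sum_{j=1}^p(1-|\zeta_j|)|\hat\beta_j|+\lambda_2\|\hat\beta-\bo\|_2^2\le\frac{\eps\Delta}{64}.
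\end{equation}
\end{thm}

The following remarks explain the quantities involved.

1. The main choice of $T$ is the set of nearly active coordinates of the noiseless problem,
\[
T_\eps=\{j:|\zeta_j|>\eps\}.
\]
Outside this set $\bo_j=0$, so (\ref{Jlow}) gives $J(\beta)\ge(1-\eps)\lambda_1\|(\beta-\bo)_{T_\eps^c}\|_1$. Therefore $\omega=0$ whenever $T=T_\eps$ and $\lambda_0\le(1-\eps)^2\lambda_1$.

2. If $\kappa t_2\le n$, then $r\le11D\sqrt{(d+t)/n}$. Suppose also that $\omega=0$ and $G(u)=cu^2$, so that $H(v)=v^2/(4c)$. Then one may take
\[
\Delta=\delta\,\Xi_{1+\eps}+C\,\frac{d+t}{\delta n},
\]
with $C$ depending only on $\eps$, $c$ and $D$. The dimension $d$ is not multiplied by $\log p$, and no eigenvalue appears in a denominator. The familiar term of order $s^*\log(p)/n$ is contained in $\Xi_{1\pm\eps}$, on both sides of (\ref{two}).

3. For fixed $\eps$, $\delta$, $D$ and $b>0$, the requirement $C_\eps m\le\delta b$ says that $n$ exceeds a multiple of $\kappa t_2$. One always has
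\begin{equation}\label{kappa}
\kappa\le K^2\max\Big\{1,\frac{|T|}{\lambda_2+\Lambda_{\min}}\Big\}.
\end{equation}
Up to a logarithm the required sample size is thus linear in $|T|$, whereas the one used for (\ref{CK}) is quadratic in $s^*$. The bound (\ref{kappa}) also shows what the ridge penalty contributes: it keeps $\kappa$ finite even when $\Sigma_{TT}$ is singular.

4. One may take $\mathbf F=\{f_\beta:\beta\in\Phi\}$, provided that Assumption 2 holds at the best linear approximation. Then (\ref{two}) describes the risk in excess of that approximation.

\begin{thm}\label{thm2}
Under Assumption 1, $\Pr(\tau)\ge1-6e^{-t}$.
\end{thm}

Together, the two theorems give our main result.

\begin{thm}\label{thm3}
Let Assumptions 1 and 2 hold and suppose that $C_\eps m\le\delta b$. For every $\Delta\ge0$ satisfying (\ref{Delta}), the inequalities (\ref{two}) and (\ref{gap}) hold with probability at least $1-6e^{-t}$.
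\end{thm}

\subsection{The one-sided inequality as a special case}
The choice $T=\emptyset$ gives back (\ref{CK}). In the next statement $G$ and $H$ denote the margin function of \cite{ck13} and its conjugate. Conditions a) and b) are the form in which their Assumptions 1--3 are used.

\begin{corollary}\label{corCK}
Let Assumption 1 hold. Let $\beta^*\in\Phi$ have support $S^*$ of size $s^*$, let $\phi_*>0$, and let $\Delta^*\in(0,\infty)$ be as in (\ref{CK}). Suppose that

a) $\Xi(f_\beta)\ge G(\|f_\beta-f^0\|)$ for all $\beta\in\Phi$ with $\lambda_1\|\beta-\beta^*\|_1\le4\Delta^*$;

b) $\phi_*\|h_{S^*}\|_2\le\|f_h\|$ whenever $\|h_{(S^*)^c}\|_1\le3\big(\sqrt{s^*}+2\lambda_2\|\beta^*\|_2/\lambda_1\big)\|h_{S^*}\|_2$.

\noindent Compute $\lambda_0$ with $T=\emptyset$. If $\lambda_1\ge2^{13}\lambda_0$, then with probability at least $1-6e^{-t}$
\[
\Xi(\hat f)+\lambda_1\|\hat\beta-\beta^*\|_1+2\lambda_2\|\hat\beta-\beta^*\|_2^2\le\Big(2+2^{14}\frac{\lambda_0}{\lambda_1}\Big)\Delta^*\le4\Delta^* .
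\]
\end{corollary}

Any norm may replace $\|\cdot\|$ in a) and b). Take $t=\log(6p)$, with $p\ge2$ and $\log p\le n$. The probability is then $1-1/p$, and $\lambda_0$ is at most a constant, depending on $K$, times $D\sqrt{\log(p)/n}$. This is Theorem 3 of \cite{ck13}, in which that constant is left unspecified.

\subsection{Asymptotic results}
To bound the size of $T_\eps$ we use smoothness of the risk, though not of the loss.

\medskip
\noindent\textbf{Assumption 3.} \textit{$\Phi=\R^p$, and $R(\beta)=\Xi(f_\beta)$ is differentiable with $R(\beta+h)\le R(\beta)+\nabla R(\beta)'h+\bar c\|f_h\|^2$ for all $\beta$ and $h$.}

\medskip
The distribution, the basis and the penalty may now depend on $n$. Put $\bar\Xi=\Xi_1-\inf_\beta\Xi(f_\beta)$, so that $0\le\bar\Xi\le\Xi_1$.

\begin{corollary}\label{corasym}
Let Assumptions 1--3 hold with $G(u)=cu^2$ and fixed positive $D$, $c$, $b$ and $\bar c$. Assume that $\log n=O(\log p)$, $K^2\log p=o(n)$, $\lambda_2+\Lambda_{\min}>0$ and
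\begin{enumerate}
\item[(i)] $\liminf_n\lambda_1\big/\big(D\sqrt{2\log(p)/n}\big)>1$,
\item[(ii)] $\Lambda_{\max}=o(n\lambda_1^2)$,
\item[(iii)] $K^2\Lambda_{\max}\bar\Xi=o(\lambda_2+\Lambda_{\min})$.
\end{enumerate}
Then, for every sufficiently small $\eps>0$ and every $\delta>0$, with probability tending to one,
\[
\Xi_{1-\eps}-\delta\,\Xi_{1+\eps}\le\Xi(\hat f)\le(1+\delta)\,\Xi_{1+\eps}.
\]
In particular, $\Xi(\hat f)/\Xi_1\to1$ in probability if $\Xi_1>0$ and $\lim_{\eps\downarrow0}\limsup_n(\Xi_{1+\eps}-\Xi_{1-\eps})/\Xi_1=0$.
\end{corollary}

The corollary does not assume sparsity. Under (i), condition (ii) holds if $\Lambda_{\max}=o(\log p)$. Suppose that $K$ and $\Lambda_{\max}$ are bounded. Then (iii) holds, however degenerate $\Sigma$ is, once $\lambda_2$ is of larger order than $\bar\Xi$. For instance, \cite{ck13} take $\lambda_2=\lambda_1\sqrt{s^*}/(2\|\beta^*\|_2)$. This choice satisfies (iii) when $\|\beta^*\|_2$ is bounded, $\bar\Xi=O(s^*\lambda_1^2)$ and $s^*\lambda_1^2\to0$.

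The last condition in the corollary says that the noiseless risk does not jump at the chosen penalty. When it holds, no upper bound on $\Xi(\hat f)$ can improve on $\Xi_1$ by a constant factor. This is true at each such sequence of distributions, and not only in the worst case.

\section{Necessity of the Conditions}\label{nec}
Corollary \ref{corasym} implies that $\Pr(\Xi(\hat f)>2\,\Xi_2)\to0$. Even this weaker conclusion needs each of (i)--(iii).

\begin{proposition}\label{sharp}
Consider the loss $|y-f(x)|$ in the model $Y_i=f^0(X_i)+U_i$, with standard normal $U_i$ independent of $X_i$. Let $p=n$, $K=1$ and $\lambda_2=0$. For each of the conditions (i)--(iii) there is a sequence of i.i.d.\ designs, linear targets and penalties which satisfies all the other hypotheses of Corollary \ref{corasym}, and for which
\[
\Pr\big(\Xi(\hat f)>2\,\Xi_2\big)\ge1/8\qquad\text{for all large }n .
\]
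In the example for (i), $\lambda_1=\alpha\sqrt{2\log(p)/n}$ with any fixed $\alpha\in(0,1)$. In the example for (ii), $\Lambda_{\max}=O(n\lambda_1^2)$.
\end{proposition}

Thus the constant in (i) cannot be lowered, and the $o$ in (ii) cannot be replaced by $O$. We do not claim that the order required in (iii) is the best possible.

\section{Econometric Examples}\label{ex}
We begin with sufficient conditions for Assumptions 2 and 3. Let $\mathbf F=L_1(P)$ and $\Phi=\R^p$. For $Z=(X,Y)$ with law $P$, put
\[
l(v,x)=E\big[\gamma(f^0(x)+v,Z)-\gamma(f^0(x),Z)\,\big|\,X=x\big].
\]
Suppose that $l(v,x)\ge c|v|^q$ for all $x$ and all $|v|\le\eta$, where $q\ge2$. By convexity, $l(v,x)\ge c\eta^{q-1}|v|$ for $|v|>\eta$. Let $v_1$ be the part of $f_\beta-f^0$ on the set where $|f_\beta-f^0|\le\eta$, and let $v_2$ be the rest. Then
\[
\Xi(f_\beta)\ge cP|v_1|^q+c\eta^{q-1}P|v_2|\ge c\|v_1\|^q+c\eta^{q-1}P|v_2| .
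\]
So Assumption 2 holds with $G(u)=cu^q$ and $b=c\eta^{q-1}$. For $q=2$ the hypothesis is the local condition from which \cite{ck13} derive their margin. Assumption 3 holds if every $l(\cdot,x)$ has a $2\bar c$-Lipschitz derivative.

\subsection{Quantile regression}
Let $\gamma(v,z)=(y-v)(\alpha-1\{y<v\})$ with $0<\alpha<1$, so that $D=\max(\alpha,1-\alpha)$. The target is the conditional $\alpha$-quantile, which we assume integrable. The derivative of $l(\cdot,x)$ at $v$ is $\Pr(Y\le f^0(x)+v\,|\,X=x)-\alpha$. Suppose that the conditional density of $Y$ is at most $2\bar c$, and is at least $2c$ within distance $\eta$ of $f^0(x)$. Then the conditions above hold with $q=2$. Heteroscedasticity is allowed, the errors need no moments, and $f^0$ need not be bounded.

\subsection{Logistic regression}
Let $y\in\{0,1\}$ and $\gamma(v,z)=-yv+\log(1+e^v)$, so that $D=1$ and $\bar c=1/8$. Suppose that $\pi(x)=\Pr(Y=1|X=x)$ lies in $[\epsilon_0,1-\epsilon_0]$ for some $\epsilon_0>0$. The second derivative of $l(\cdot,x)$ at $v$ is at least $\pi(x)(1-\pi(x))e^{-|v|}$. Hence the conditions above hold with $q=2$, $\eta=1$ and $c=\epsilon_0/(4e)$. In contrast to Lemma 2 of \cite{ck13}, no linear combination of the basis functions has to be uniformly close to $f^0$.

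\subsection{Series estimators}
For an orthonormal basis the noiseless risk can be computed. Consider the i.i.d.\ model $Y_i=f^0(X_i)+U_i$, with $f^0\in L_2(P)$ and $U_i$ independent of $X_i$. The loss is $\varrho(y-f(x))$, where $\varrho$ is convex and $D$-Lipschitz. Neither $\varrho$ nor the law of $U_1$ depends on $n$. Assume that
\[
l(v)=E[\varrho(U_1+v)-\varrho(U_1)]
\]
has a Lipschitz derivative, and that $l(v)/v^2\to c_0>0$ as $v\to0$. Then $\Xi(f)=Pl(f^0-f)$. Let $\Sigma=I$, let $K$ be fixed, and define
\[
\beta^0_j=Pf^0\psi_j,\qquad \bar\beta_j=\sign(\beta_j^0)\frac{(c_0|\beta_j^0|-\lambda_1/2)_+}{c_0+\lambda_2},\qquad g=f^0-f_{\bar\beta},
\]
\[
\cR=c_0\|g\|^2=c_0\|f^0-f_{\beta^0}\|^2+c_0\sum_{j=1}^p\min\Big\{|\beta_j^0|,\ \frac{\lambda_1/2+\lambda_2|\beta_j^0|}{c_0+\lambda_2}\Big\}^2 .
\]

\begin{corollary}\label{corseries}
In this setting assume (i), $\log n=O(\log p)$, $\log p=o(n)$, $\lambda_2\le1$ and $0<\cR\to0$.

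a) Suppose that $\|g\|_\infty\to0$, or that $\lambda_2>0$ and $Pg^21\{|g|>\eta\}=o(\lambda_2\cR)$ for every $\eta>0$. Then $\Xi(\hat f)/\cR\to1$ in probability.

b) Let $f^0=\sum_{j\ge1}\pm a_j\psi_j$, where $(\psi_j)_{j\ge1}$ is a finite or infinite orthonormal system bounded by $K$ whose first $p$ elements form the basis. Suppose that $\cR^2=o(\lambda_2)$. Then the hypothesis of a) holds for all sign patterns outside a set whose probability under independent fair signs tends to zero.
\end{corollary}

As an illustration take $\varrho=|\cdot|$. Let the errors have median zero and a bounded density $\varphi$ which is continuous and positive at zero, so that $c_0=\varphi(0)$. Let the target be linear, with $s$ non-zero coefficients $\pm s^{-1/2}$. Choose $\lambda_1=\alpha\sqrt{2\log(p)/n}$ with $\alpha>1$, and $\lambda_2=s\lambda_1^2$. If $s\log p=o(n)$, then for all but a vanishing fraction of the sign patterns
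\[
\Xi(\hat f)=(1+o_p(1))\,\frac{\alpha^2\,s\log p}{2\varphi(0)\,n}.
\]
This covers trigonometric and Walsh bases with Cauchy errors. It also covers the range $\sqrt{n/\log p}\ll s\ll n/\log p$, where the sufficient conditions for (\ref{CK}) fail. Random signs were used in a related way by \cite{nt13} and \cite{li13}, for exact recovery from corrupted measurements.

\section{Conclusion}
We have shown that the excess risk of the elastic net with a convex Lipschitz loss lies between the risks of two neighbouring noiseless problems, up to an explicit remainder. The inequality contains the known one-sided bound and does without its sup-norm and restricted eigenvalue assumptions. Under three conditions, none of which can be dropped, the remainder is of smaller order. Finding the excess risk is then a deterministic problem, which we solved for series estimators.

It remains open how to treat losses of quadratic growth at this level of generality. It would also be useful to have a substitute for the noiseless problem when (i) or (ii) fails, since the noise can then contribute to first order.

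\section*{Appendix}
We use three standard inequalities.

\textit{Bernstein's inequality} \citep[Theorem 2.10]{blm13}. Let $V_i$ be independent and centered, with $|V_i|\le L$ and $\sum_iEV_i^2\le v$. Then $|\sum_iV_i|\le\sqrt{2vy}+Ly/3$ with probability at least $1-2e^{-y}$.

\textit{Talagrand's inequality} \citep[Theorem 1.1]{kr05}. Let $S$ be a countable supremum of sums of centered functions of independent variables. Suppose that each summand is bounded by $L$ and each sum has variance at most $v$. Then $\Pr(S\ge ES+y)\le\exp\{-y^2/(2v+4L\,ES+3Ly)\}$. Consequently $S\le2ES+\sqrt{2vt}+4Lt$ with probability at least $1-e^{-t}$.

\textit{The contraction inequality} (\citealp[Theorem 4.12 and its proof]{lt91}; \citealp[Theorem 11.6]{blm13}). Let $s_i$ be independent fair signs, let $\varphi_i$ be $L$-Lipschitz with $\varphi_i(0)=0$, and let $F$ be convex and non-decreasing. Then $EF(\sup_y\sum_is_i\varphi_i(y_i))\le EF(L\sup_y\sum_is_iy_i)$, where $y$ ranges over any bounded subset of $\R^n$.

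The first lemma converts a bound on $\cE$ into bounds on the excess risk.

\begin{lemma}\label{path}
For all $\beta\in\Phi$ and $a>0$, $(a-1)\big(\Xi(f_\beta)-\Xi_a\big)\le a\,\cE(\beta)$.
\end{lemma}

\begin{proof}
By the definitions of $\cE$ and $\beta(a)$,
\begin{align*}
\Xi(f_\beta)+\pen(\beta)&\le\Xi_a+\pen(\beta(a))+\cE(\beta),\\
\Xi_a+a\pen(\beta(a))&\le\Xi(f_\beta)+a\pen(\beta).
\end{align*}
Multiply the first inequality by $a$ and add the second.
\end{proof}

Taking $\beta=\bo$ and rescaling the penalty shows that $\Xi_a$ is non-decreasing in $a$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\theta=\eps/32$, $\delta'=\delta/C_\eps$ and $W=(P_n-P)\xi\psi$. For $\beta\in\cN$ we have $\cE(\beta)\le M$ and $J(\beta)\le M/32$. Throughout, $h=\beta-\bo$.

\textbf{Step 1.} We bound the effect of a vector in $\cW(t)$ on $\cN$. Let $\beta\in\cN$ and let $u,w,\nu$ be as in (\ref{Wset}). Since $m\le\delta'b$, Assumption 2 and the definition of $H$ give
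\[
|Pu(f_\beta-f^0)|\le r\|v_1\|+\delta'bP|v_2|\le\delta'\,\Xi(f_\beta)+\delta'H(r/\delta').
\]
The same holds for $\bo$. By Lemma \ref{path}, $\Xi(f_\beta)\le\Xi_{1+\eps}+2M/\eps$ and $\Xi(f_{\bo})\le\Xi_{1+\eps}$. As $2\delta'/\eps\le\theta/8$, it follows that
\[
|Puf_h|\le2\delta'\,\Xi_{1+\eps}+2\delta'H(r/\delta')+\theta M/8 .
\]
By (\ref{Jlow}),
\[
\lambda_2|w'h|\le r\sqrt{J(\beta)}\le r\sqrt{M/32}\le\theta M/8+r^2/(16\theta).
\]
By the definition of $\omega$,
\[
|\nu'h|\le\lambda_0\|h_{T^c}\|_1\le(1-\eps)J(\beta)+\theta M/8+\omega .
\]
Finally, (\ref{Delta}) implies
\[
2\delta'\,\Xi_{1+\eps}+2\delta'H(r/\delta')+r^2/(16\theta)+\omega\le2\Delta/C_\eps=\theta M/4 .
\]
Adding these bounds yields
\begin{equation}\label{lin}
|v'h|\le(1-\eps)J(\beta)+\tfrac58\theta M\qquad\text{for all }v\in\cW(t),\ \beta\in\cN .
\end{equation}
In particular $8\sigma\le M/4+5\theta M\le\frac{21}{64}M$, because $\theta\le1/64$.

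\textbf{Step 2.} We show that $\hat\beta\in\cN$ on $\tau$. Suppose not. The function $N$ is continuous and $N(\bo)=0$, so some $\beta$ on the segment from $\bo$ to $\hat\beta$ has $N(\beta)=M$. By convexity, the penalized empirical risk at $\beta$ is at most its value at $\bo$. This can be written as
\[
P_nB_\beta+J(\beta)\le-W'h .
\]
Since $B_\beta\ge0$, we may keep only a fraction $\theta$ of the first term:
\[
P_nB_\beta\ge\theta P_nB_\beta\ge\theta PB_\beta-\theta Z_M .
\]
On $\tau$ we can apply (\ref{lin}) with $v=W$, and $Z_M\le\frac{21}{64}M$. Hence
\[
\theta N(\beta)=\theta PB_\beta+\eps J(\beta)\le\tfrac58\theta M+\theta Z_M\le\tfrac{61}{64}\theta M .
\]
This contradicts $N(\beta)=M>0$.

\textbf{Step 3.} From $\hat\beta\in\cN$ we get $\cE(\hat\beta)\le M$ and $J(\hat\beta)\le M/32$. With (\ref{Jlow}) this proves (\ref{gap}). Lemma \ref{path} with $a=1\pm\eps$ then gives (\ref{two}), since $(1\pm\eps)M/\eps\le\Delta$.
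\end{proof}

\begin{lemma}\label{decomp}
Let Assumption 1 hold and let the pairs $(\xi_i,X_i)$ be independent, with $|\xi_i|\le D$. Put $W=n^{-1}\sum_i\big(\xi_i\psi(X_i)-E\xi_i\psi(X_i)\big)$. Then $\Pr(W\in\cW(t))\ge1-3e^{-t}$ for every $t\ge1$.
\end{lemma}

\begin{proof}
By homogeneity take $D=1$. If $T=\emptyset$, let $\nu=W$ and use Bernstein's inequality with a union bound. So assume $T\ne\emptyset$. For a function $f$ write $W[f]=n^{-1}\sum_i(\xi_if(X_i)-E\xi_if(X_i))$.

\textbf{Step 1.} We decompose an arbitrary $v\in\R^p$. Let $w(v)$ equal $A^{-1}v_T$ on $T$ and zero elsewhere, and put
\[
u(v)=f_{w(v)},\qquad \nu(v)=v-Pu(v)\psi-\lambda_2w(v),\qquad |v|_A=(v_T'A^{-1}v_T)^{1/2}.
\]
Then $\nu(v)_T=0$, and $\nu(v)_j=v_j-\Sigma_{jT}A^{-1}v_T$ for $j\notin T$. Also
\begin{equation}\label{norms}
\|u(v)\|^2+\lambda_2\|w(v)\|_2^2=|v|_A^2,\qquad\|u(v)\|_\infty\le\sqrt\kappa\,|v|_A .
\end{equation}
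For $j\notin T$ let $a_j=A^{-1}\Sigma_{Tj}$ and $\tilde\psi_j=\psi_j-a_j'\psi_T$. Expanding the square gives
\[
\|\tilde\psi_j\|^2+\lambda_2\|a_j\|_2^2+a_j'Aa_j=\|\psi_j\|^2\le1 .
\]
Therefore $\|\tilde\psi_j\|\le1$ and, by Cauchy--Schwarz, $\|\tilde\psi_j\|_\infty\le K+\sqrt\kappa\le2\sqrt\kappa$.

\textbf{Step 2.} We apply this to $v=W$. For $j\notin T$ we have $\nu(W)_j=W[\tilde\psi_j]$. By Bernstein's inequality with $L=4\sqrt\kappa$ and a union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{ev1}
\|\nu(W)\|_\infty\le\sqrt{2t_1/n}+4\sqrt\kappa\,t_1/(3n).
\end{equation}
Next, $|W|_A=\sup_{\|y\|_2\le1}W[y'A^{-1/2}\psi_T]$. The functions in this supremum have $L_2(P)$-norm at most $1$ and sup-norm at most $\sqrt\kappa$. By independence $E|W|_A^2\le d/n$. Talagrand's inequality with $L=2\sqrt\kappa$ gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{ev2}
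|W|_A\le2\sqrt{d/n}+\sqrt{2t/n}+8\sqrt\kappa\,t/n .
\end{equation}

\textbf{Step 3.} The sup-norm bound in (\ref{norms}) is too large for $v=W$, so we truncate. For fixed $x$ we have $u(W)(x)=W[k_x]$, where $k_x=\psi_T(x)'A^{-1}\psi_T$. Here $\|k_x\|_\infty\le\kappa$ and $\|k_x\|^2\le\kappa$. Thus $|u(W)(x)|\le2\kappa$ always. Moreover $|u(W)(x)|$ exceeds
\[
m_0=\sqrt{2\kappa t_2/n}+2\kappa t_2/(3n)
\]
with probability at most $2e^{-t_2}$. Let $u_1=u(W)1\{|u(W)|\le m_0\}$ and $u_2=u(W)-u_1$. By Fubini's theorem, $E\|u_2\|^2\le8\kappa^2e^{-t_2}=\kappa e^{-t}/n^2$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{ev3}
\|u_2\|\le\sqrt\kappa/n .
\end{equation}

\textbf{Step 4.} Assume (\ref{ev1})--(\ref{ev3}) and apply Step 1 again, now to $v=Pu_2\psi$. By Cauchy--Schwarz,
\[
|v|_A=\sup_{\|y\|_2\le1}P\big(u_2\,y'A^{-1/2}\psi_T\big)\le\sqrt\kappa/n,\qquad|\nu(v)_j|=|Pu_2\tilde\psi_j|\le\sqrt\kappa/n\quad(j\notin T).
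\]
By (\ref{norms}), $\|u(v)\|_\infty\le\kappa/n$. We have $W=Pu\psi+\lambda_2w+\nu$ with
\[
u=u_1+u(v),\qquad w=w(W)+w(v),\qquad\nu=\nu(W)+\nu(v).
\]
Both $\|u\|$ and $\sqrt{\lambda_2}\|w\|_2$ are at most $|W|_A+\sqrt\kappa/n\le r$. Also $\|u\|_\infty\le m_0+\kappa/n\le m$, $\nu_T=0$, and $\|\nu\|_\infty\le\|\nu(W)\|_\infty+\sqrt\kappa/n\le\lambda_0$. So $W\in\cW(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{decomp} with $\xi_i=\xi(Z_i)$, the first event in $\tau$ has probability at least $1-3e^{-t}$.

For the second event, let $s_i$ be independent fair signs, independent of the data, and put
\[
V=\sup_{\beta\in\cN}\frac Dn\sum_{i=1}^ns_if_{\beta-\bo}(X_i).
\]
Replacing $t$ by $at$, with $a\ge1$, multiplies each of $\lambda_0$, $m$ and $r$ by at most $a$. Hence $\cW(at)\subseteq a\cW(t)$. Lemma \ref{decomp} with $\xi_i=Ds_i$ now gives $\Pr(V>a\sigma)\le3e^{-at}$ for all $a\ge1$. Integrating, $E(V-\sigma)_+\le3\sigma e^{-t}$.

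Each $B_\beta(Z_i)$ is a $2D$-Lipschitz function of $f_{\beta-\bo}(X_i)$ which vanishes at zero. For convex non-decreasing $F$, symmetrization and then contraction give
\[
EF(Z_M)\le EF\Big(2\sup_{\beta\in\cN}\frac1n\sum_{i=1}^ns_iB_\beta(Z_i)\Big)\le EF(4V).
\]
With $F(y)=(y-4\sigma)_+$ we obtain $E(Z_M-4\sigma)_+\le12\sigma e^{-t}$. If $\sigma>0$, Markov's inequality yields $\Pr(Z_M>8\sigma)\le3e^{-t}$. If $\sigma=0$, this probability is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For $\Delta>0$ combine Theorems \ref{thm1} and \ref{thm2}. For $\Delta=0$ apply the result with $\Delta=1/k$. The events on which (\ref{two}) and (\ref{gap}) hold decrease in $k$, so we may let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corCK}]
\textbf{Step 1.} We start with a noiseless version of the computation in \cite{ck13}. Write $S=S^*$ and $h=\beta-\beta^*$, and let $v$ be the argument of $H$ in (\ref{CK}). Then
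\[
\pen(\beta)-\pen(\beta^*)-\frac{\lambda_1}2\|h\|_1-\lambda_2\|h\|_2^2\ge\frac{\lambda_1}2\|h_{S^c}\|_1-\Big(\frac32\lambda_1\sqrt{s^*}+2\lambda_2\|\beta^*\|_2\Big)\|h_S\|_2 .
\]
The right hand side is non-negative outside the cone in b), and is at least $-v\|f_h\|/2$ inside it. If $\beta\in\Phi$ and $\lambda_1\|h\|_1\le4\Delta^*$, then a) and the triangle inequality give $v\|f_h\|\le\Xi(f_\beta)+\Xi(f_{\beta^*})+2H(v)$. For such $\beta$, therefore,
\begin{equation}\label{noiseless}
\cE(\beta)\ge Q(\beta)-Q(\beta^*)\ge\tfrac12\Xi(f_\beta)+\tfrac12\lambda_1\|h\|_1+\lambda_2\|h\|_2^2-\Delta^* .
\end{equation}
When $\lambda_1\|h\|_1=4\Delta^*$, this gives $Q(\beta)-Q(\beta^*)\ge\lambda_1\|h\|_1/4$. By convexity the same holds when $\lambda_1\|h\|_1>4\Delta^*$. Hence
\begin{equation}\label{l1}
\lambda_1\|\beta-\beta^*\|_1\le4\max\{\Delta^*,\cE(\beta)\}\qquad\text{for all }\beta\in\Phi .
\end{equation}

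\textbf{Step 2.} Using (\ref{l1}) for $\beta$ and for $\bo$, we get $\lambda_1\|\beta-\bo\|_1\le8\Delta^*+4\cE(\beta)$. Take $T=\emptyset$ and $\eps=1/2$, so that $C_\eps=2^{11}$. Since $4\lambda_0/\lambda_1\le\eps/256$, we have $\omega\le8\lambda_0\Delta^*/\lambda_1$. As $r=m=0$, Theorem \ref{thm3} applies with the trivial form of Assumption 2. For $\delta$ small enough, $\Delta=2^{15}\lambda_0\Delta^*/\lambda_1$ satisfies (\ref{Delta}). So, with the stated probability,
\[
\cE(\hat\beta)\le2^{13}\lambda_0\Delta^*/\lambda_1\le\Delta^* .
\]
By (\ref{l1}), inequality (\ref{noiseless}) then applies to $\hat\beta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corasym}]
Take $\eps$ so small that $(1-\eps)^2$ times the limit inferior in (i) exceeds one, and let $T=T_\eps$. Assumption 3 with $h=-\nabla R(\bo)/(2\bar c\Lambda_{\max})$ gives $\|\nabla R(\bo)\|_2^2\le4\bar c\Lambda_{\max}\bar\Xi$. Since $\Phi=\R^p$, we have $\nabla R(\bo)=-\lambda_1\zeta-2\lambda_2\bo$. The $j$th entry of this vector has absolute value at least $\lambda_1|\zeta_j|$. Consequently
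\begin{equation}\label{count}
|T|\le\frac{4\bar c\,\Lambda_{\max}\bar\Xi}{\eps^2\lambda_1^2}.
\end{equation}
By (\ref{kappa}), (\ref{count}), (i) and (iii),
\[
\frac{\kappa\log p}{n}\le\frac{K^2\log p}{n}+\frac{4\bar c}{\eps^2}\cdot\frac{\log p}{n\lambda_1^2}\cdot\frac{K^2\Lambda_{\max}\bar\Xi}{\lambda_2+\Lambda_{\min}}\to0 .
\]
By (ii) we can let $t\to\infty$ so slowly that $t=o(\log p)$ and $t\Lambda_{\max}=o(n\lambda_1^2)$. Then $t_2=O(\log p)$, $m\to0$ and $\lambda_0=(1+o(1))D\sqrt{2\log(p)/n}$. By remark 1, $\omega=0$ for large $n$.

If $T$ is empty then $r=0$. Otherwise remark 2 gives $r^2\le242D^2t|T|/n$ for large $n$. In both cases (\ref{count}) shows that $r^2\le o(1)\,\Xi_1$. Fix $\delta\in(0,1]$. For large $n$ we have $C_\eps m\le\delta b$, and $\Delta=2\delta\,\Xi_{1+\eps}$ satisfies (\ref{Delta}). As $\delta$ is arbitrary, Theorem \ref{thm3} gives the first claim. The second follows because $\Xi_{1-\eps}\le\Xi_1\le\Xi_{1+\eps}$.
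\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
The function $l(v)=E|U_1+v|-E|U_1|$ is even and convex, and has a bounded second derivative. It satisfies $l(v)\ge c\min(v^2,|v|)$ for a numerical $c>0$. So Assumptions 2 and 3 hold with fixed constants. By Jensen's inequality,
\begin{equation}\label{jensen}
\Xi(f)\ge c\min(y^2,y),\qquad\text{where } y=P|f-f^0| .
\end{equation}
Let $\chi_0,\dots,\chi_p$ be functions of $X$ which are independent fair signs.

\textbf{Condition (i).} Take $\psi_j=\chi_j$ and $f^0=0$, so that $\Sigma=I$ and $\Xi_2=0$. If $\hat\beta=0$, then $|n^{-1}\sum_i\sign(U_i)\psi_j(X_i)|\le\lambda_1$ for all $j$. These are $p$ independent averages of fair signs. By Cram\'er's moderate deviation theorem, each exceeds $\lambda_1$ with probability $\exp\{-(1+o(1))n\lambda_1^2/2\}=p^{-\alpha^2+o(1)}$. So with probability tending to one $\hat\beta\ne0$, and then $\Xi(\hat f)>0$.

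In the other two examples $\lambda_1=2\sqrt{\log(p)/n}$, and $f^0=f_{\beta^0}$ with $\beta^0\ge0$. In each there is a function $u$ with $\|u\|_\infty\le2$ such that $|Pu\psi_j|\le1$ for all $j$, and $Pu\psi_j=1$ on the support of $\beta^0$. This implies
\[
\|\beta^0\|_1-\|\beta\|_1\le Pu(f^0-f_\beta)\le2P|f_\beta-f^0| .
\]
Comparing $\beta(2)$ with $\beta^0$ gives $\Xi_2\le4\lambda_1P|f_{\beta(2)}-f^0|$. Together with (\ref{jensen}), this yields $\Xi_2\le16\lambda_1^2/c$ once $4\lambda_1<c$.

\textbf{Condition (ii).} Let $k=\lceil Cn\lambda_1^2\rceil$ for a large constant $C$. Take $\psi_j=(\chi_0+\chi_j)/2$ for $j\le k$, $\psi_j=\chi_j$ for $j>k$, and $u=2\chi_0$. For large $n$, $\Lambda_{\max}=(k+1)/4$ and $\Lambda_{\min}=1/4$, so (iii) holds. Consider the targets with $\beta^0_j=1\pm1/(2\sqrt n)$ for $j\le k$ and $\beta^0_j=0$ otherwise.

Two such targets that differ in one sign give laws of the sample with Kullback--Leibler divergence $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Under uniformly drawn signs, $\sign(\hat\beta_j-1)$ is therefore wrong with probability at least $1/4$ for each $j\le k$. So for some target the expected number of wrong signs is at least $k/4$. For that target, at least $k/8$ signs are wrong with probability at least $1/8$. On this event $\|\hat\beta-\beta^0\|_2^2\ge k/(32n)$, and Khintchine's inequality gives
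\[
\big(P|\hat f-f^0|\big)^2\ge\|\hat f-f^0\|^2/2\ge k/(256n).
\]
By (\ref{jensen}), $\Xi(\hat f)\ge cC\lambda_1^2/256$ for large $n$. This exceeds $2\,\Xi_2$ if $C$ is large enough.

\textbf{Condition (iii).} Let $\mathcal A\subset\mathcal X$ have probability $1/(2n)$ and be independent of the $\chi_j$. Take $\psi_1=1$, $\psi_2=1-2\cdot1_{\mathcal A}$, $\psi_j=\chi_j$ for $j\ge3$, and $u=1_{\mathcal A^c}/P(\mathcal A^c)$. Then $\Lambda_{\max}\le2$. Consider the targets $n\psi_1$ and $n\psi_2$, which are at $L_1(P)$-distance one. With probability at least $1/2$ no $X_i$ falls in $\mathcal A$, and then both targets produce the same data. So for one of them $P|\hat f-f^0|\ge1/2$ with probability at least $1/4$. On this event $\Xi(\hat f)\ge c/4$, whereas $\Xi_2\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corseries}]
a) Choose $\eta_n\to0$ so slowly that $Pg^21\{|g|>\eta_n\}$ is zero in the first case and $o(\lambda_2\cR)$ in the second. Put $u=2c_0g1\{|g|\le\eta_n\}$ and $\tilde u=2c_0g-u$. We have $0\le l(v)\le\bar cv^2$ for some $\bar c$, and $l(v)/v^2\to c_0$. Hence
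\begin{equation}\label{approx}
\Xi(f_{\bar\beta})=Pl(g)=\cR+o(\cR),\qquad Pug=2\cR+o(\cR).
\end{equation}
The vector $\bar\beta$ minimizes $c_0\|f^0-f_\beta\|^2+\pen(\beta)$, so $2c_0Pg\psi\in\partial\pen(\bar\beta)$. Let $h=\beta-\bar\beta$ and recall that $\|f_h\|=\|h\|_2$. Uniformly in $\beta$,
\begin{equation}\label{penlow}
\pen(\beta)-\pen(\bar\beta)\ge Puf_h+P\tilde uf_h+\lambda_2\|h\|_2^2\ge Puf_h-o(\cR).
\end{equation}
Indeed, either $\tilde u=0$, or $P\tilde uf_h+\lambda_2\|h\|_2^2\ge-\|\tilde u\|^2/(4\lambda_2)$.

Fix $a>0$, take $\beta=\beta(a)$ and put $v=f^0-f_\beta=g-f_h$. The optimality of $\beta(a)$, together with (\ref{approx}) and (\ref{penlow}), gives
\begin{equation}\label{opt}
\Xi_a\le(1-2a)\cR+aPuv+o(\cR).
\end{equation}
For each $c'\in(0,c_0)$, convexity provides an $\eta>0$ such that $l(y)\ge c'\min(y^2,\eta|y|)$ for all $y$. Hence $wy\le l(y)+w^2/(4c')$ for all $y$ whenever $|w|\le c'\eta$. We apply this with $w=a^2u(x)$, which tends to zero uniformly, and $y=v(x)$. Since $\|u\|^2\le4c_0\cR$ and $c'$ is arbitrary,
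\[
a^2Puv\le\Xi_a+a^4\cR+o(\cR).
\]
Inserting this in (\ref{opt}) and using $a^3-2a+1=(a-1)(a^2+a-1)$, we find
\[
(a-1)\big(\Xi_a-a(a^2+a-1)\cR\big)\le o(\cR).
\]
Thus $\limsup_n\Xi_a/\cR\le a(a^2+a-1)$ for $a>1$, and $\liminf_n\Xi_a/\cR\ge a(a^2+a-1)$ for $a<1$. In particular $\bar\Xi\le\Xi_2\to0$. As $\Sigma=I$, conditions (ii) and (iii) hold. Assumptions 2 and 3 hold by the criteria at the start of Section \ref{ex}. Now apply Corollary \ref{corasym} and let $\eps$ and $\delta$ tend to zero.

b) The coefficients of $g$ carry the signs of those of $f^0$, and their absolute values do not depend on these signs. So $\cR$ is the same for all sign patterns. By Khintchine's inequality, the average of $Pg^6$ over the signs is at most $15K^6\|g\|^6$. Choose $L_n\to\infty$ with $L_n\cR^2=o(\lambda_2)$. By Markov's inequality, $Pg^6\le L_n\cR^3$ outside a set of sign patterns of vanishing probability. For the remaining patterns,
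\[
Pg^21\{|g|>\eta\}\le\eta^{-4}L_n\cR^3=o(\lambda_2\cR).\qedhere
\]
\end{proof}

\end{document}
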